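# Memory, Robustness, and Privacy of Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy bounds based on composition grow with the training time. The usual way to stop this growth is to prove that training quickly forgets its past, but that argument breaks down on the nonsmooth losses of adversarial training. This paper shows that limited memory can take the place of forgetting. We first prove a general amplification theorem. If an $\varepsilon_0$-private update with Shannon capacity $\kappa$ is repeated $T$ times, the last state has privacy loss $e^{O(\kappa)}\varepsilon_0\,\mathrm{polylog}(T/\delta)$. No contraction, mixing, reversibility or particular noise distribution is assumed. We then prove that noisy adversarial training of convex models with weight decay has capacity $O(1+K^2)$, where $K$ is the largest change an attack makes to a gradient, divided by the noise level. For every training time, its privacy loss is therefore at most $e^{O(1+K^2)}$ times the worst-case rate of standard training, up to logarithms. An affine model under an $L_2$ attack shows that a factor $e^{\Omega(K^2)}$ is necessary. With $N$ examples, the transition from privacy to disclosure occurs at $K\asymp\sqrt{\ln N}$. The upper bound also gives a robust generalization bound that does not deteriorate with time.

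**Keywords:** adversarial training, differential privacy, hidden state, channel capacity, generalization.

## 1 Introduction

Adversarial training fits a model to the worst perturbations of its examples,

$$\min_\theta\ \frac1N\sum_{i=1}^N\ \max_{\|x_i'-x_i\|\le\rho}\ell(\theta;x_i',y_i)+\frac\lambda2\|\theta\|^2,$$

where $\rho$ is the attack radius and $\lambda$ is the weight decay. Models trained in this way are empirically more exposed to membership inference [19].

He, Fu, Wang and Tao [15] proposed an explanation. They modeled training as noisy gradient descent and bounded its privacy loss by composition. Their bound exceeds the corresponding bound for standard training by a ratio of gradient norms, which they call the robustified intensity. Both bounds, however, grow as $\sqrt T$ and pay for publishing all $T$ iterates. They do not determine what robustness costs the one model that is released. Our answer is the following.

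> *An iterative algorithm that can remember little leaks little, however slowly it forgets. Adversarial perturbations give gradient descent a memory, and the worst-case privacy cost is exponential in the size of that memory.*

The first question is *how should memory be measured?* We view a block of updates as a channel from its initial state to its final state, and use the Shannon capacity $\kappa$ of this channel. A process that stores one bit forever has capacity $\ln 2$, although it never mixes.

Our main theorem turns capacity into privacy. For any repeated private update, the factor $\sqrt T$ of advanced composition can be replaced by $e^{O(\kappa)}\ln^5(2T/\delta)$. If the stopping time is geometric and hidden, the factor becomes $O((1+\kappa)e^\kappa\ln^2(2T/\delta))$, and this exponent of $\kappa$ is optimal.

We then study convex adversarial training with learning rate $\eta$, gradient bound $G$ and noise level $\sigma$. Let $m=\lceil1/(\eta\lambda)\rceil$, and suppose that an attack moves a gradient by at most $K\sigma$. We prove that the capacity is $O(1+K^2)$, and deduce that

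$$\varepsilon=\widetilde O\Big(e^{O(K^2)}\,\frac{G\sqrt m}{N\sigma}\Big)\qquad\text{for every }T.$$

Coupling arguments give a forgetting time of $m^{O(1+K^2)}$, which is useful only for bounded $K$ when $m$ is a power of $N$. Our bound removes $m$ from the base of the exponential.

The remaining exponential is unavoidable. We construct an affine model on which adversarial training leaks at the composition rate for $e^{\Omega(K^2)}$ steps. Its robustified intensity can be arbitrarily close to one.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 measures memory. Sections 5 and 6 state the results on privacy and generalization. The proofs are in Section 7, and Section 8 concludes.

## 2 Background

**Robustness-privacy relationship.** Song et al. [19] documented the privacy risks of robust models. Ghazi et al. [14] showed that learning halfspaces both privately and robustly needs more examples than either requirement alone. Like [15], we study a fixed training algorithm, but we bound the leakage of its output from both sides.

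**Hidden-state privacy.** Amplification by iteration [13], log-Sobolev methods [11] and the analysis of Altschuler and Talwar [1] improve on composition for smooth convex losses. Contraction coefficients apply more widely [4, 5], at a cost exponential in the ratio of the domain size to the noise. Chien and Li [10] allow Hölder continuous gradients. The extension to nonsmooth losses was posed in [11]. Bravo, Flores-Mella and Guzmán [7] optimized the amplification-by-iteration argument and found that it gives no nontrivial amplification in the nondifferentiable case. For nonconvex losses, Annamalai [3] showed that the last iterate can encode the evidence in the whole trajectory. Our lower bound realizes this idea with an affine loss and an attack.

**Finite memory.** Hellman and Cover [16] bounded the long-run ability of a finite automaton to test hypotheses. O'Cinneide [17] proved a related perturbation bound for stationary laws of finite chains. These are the closest predecessors of our general theorem, which allows continuous states, replaces the number of states by capacity, and holds at every finite time. Our martingale estimate is analogous to the weight lemma for regular branching programs [6]. Extracting random delays from overlapping laws is an idea familiar from the zero-two law [18].

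**Generalization-robustness relationship.** Xing et al. [22] and Xiao et al. [21] identified nonsmoothness as a source of instability in adversarial training. Our capacity estimate adapts the Wasserstein analysis of subgradient Langevin algorithms by Durmus, Majewski and Miasojedow [12].

## 3 Notations

Two samples of size $N$ are neighbors if they differ in one example. We write $\mu\approx_{\varepsilon,\delta}\mu'$ if $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ for every event $E$, and likewise with $\mu,\mu'$ exchanged. An algorithm is $(\varepsilon,\delta)$-differentially private if its output laws on neighbors satisfy this relation. The relation implies $\mathrm{TV}(\mu,\mu')\le\varepsilon+\delta$.

State spaces are standard Borel. A Markov kernel $P$ acts on measures by $\mu\mapsto\mu P$ and on functions by $\phi\mapsto P\phi$. The letter $C$ and all constants in $O(\cdot)$ are absolute.

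Noisy adversarial training in $\mathbb R^d$ is the iteration

$$\theta_{t+1}=\theta_t-\eta\Big(\lambda\theta_t+\frac1N\sum_{i=1}^N\nabla_\theta\ell(\theta_t;x_i^*,y_i)+\sigma\xi_{t+1}\Big).\tag{1}$$

The $\xi_t$ are independent standard Gaussian vectors. The point $x_i^*$ maximizes the loss over the attack ball, and is a fixed measurable function of $(\theta_t,x_i,y_i)$. The attack may use any norm. Norms of parameters and gradients are Euclidean. Only $\theta_T$ is released.

## 4 Measurement of memory

### 4.1 Capacity

**Definition 4.1 (Capacity).** A kernel $P$ has *capacity at most $\kappa$* if there is a probability measure $\pi$ such that

$$\mathrm{KL}(P(x,\cdot)\,\|\,\pi)\le\kappa\qquad\text{for all }x.$$

**Remark 4.1.** This is the minimax form of Shannon capacity. By convexity, $\mathrm{KL}(\mu P^t\|\pi)\le\kappa$ for every initial law $\mu$ and every $t\ge1$. The measure $\pi$ need not be stationary and may depend on the sample. If every row of $P$ is a mixture of $n$ fixed laws, the capacity is at most $\ln n$.

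### 4.2 How much can adversarial training remember?

**Assumption 4.1.** For all examples and their allowed perturbations, $\ell$ is convex and twice continuously differentiable in $\theta$, with

$$\|\nabla_\theta\ell\|\le G,\qquad \eta\operatorname{tr}\nabla_\theta^2\ell\le\tfrac14.$$

Moreover, $0<\eta\lambda\le\frac12$, and the fixed initialization satisfies $\|\theta_0\|\le G/\lambda$. We put $m=\lceil1/(\eta\lambda)\rceil$.

For generalized linear models the Hessian has rank at most one, so the trace condition is the usual restriction on the learning rate.

**Definition 4.2 (Perturbation-to-noise ratio).** With the supremum over parameters, examples and allowed perturbations, let

$$K=\frac1\sigma\sup\|\nabla_\theta\ell(\theta;x',y)-\nabla_\theta\ell(\theta;x,y)\|.$$

Standard training has $K=0$. We always have $K\le2G/\sigma$. If the gradient is $\beta$-Lipschitz in the input, then $K\le\beta\rho/\sigma$.

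**Theorem 4.1 (Memory of adversarial training).** Under Assumption 4.1, let $R\ge2+mG/\sigma+\sqrt{md}$ and $B=m+\lceil C_0m\ln R\rceil$, where $C_0$ is a sufficiently large absolute constant. On starting points with $\|\theta\|\le\eta\sigma R$, the kernel of $B$ steps of (1) has capacity at most $24K^2+6$.

## 5 Privacy-robustness trade-off

### 5.1 Does privacy require forgetting?

In the next two theorems, $P$ and $P'$ are arbitrary kernels on a common state space. Each has capacity at most $\kappa$, and

$$P(x,\cdot)\approx_{\varepsilon_0,\delta_0}P'(x,\cdot)\quad\text{for all }x,\qquad\varepsilon_0\le1.$$

The two chains start at the same point. Let $T\ge1$ be an integer and $0<\delta\le\frac12$.

**Theorem 5.1 (Privacy-memory relationship I).** Put

$$\varepsilon=Ce^{22\kappa}\varepsilon_0\ln^5(2T/\delta).$$

If $\varepsilon\le1$, the laws of the states at time $T$ are $(\varepsilon,\delta+6T\delta_0)$-indistinguishable.

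**Theorem 5.2 (Privacy-memory relationship II).** Suppose instead that each chain stops with probability $1/T$ after every step, and that only its final state is released. The same conclusion holds with

$$\varepsilon=C(1+\kappa)e^{\kappa}\varepsilon_0\ln^2(2T/\delta).$$

**Remark 5.1.** The factor $e^\kappa$ is needed, as the classical counter of [16] shows. On $\{1,\dots,n\}$, let one walk move up with odds $e^{\varepsilon_0}$ and the other with odds $e^{-\varepsilon_0}$, with moves out of the interval suppressed. The capacity is at most $\ln n$. The stationary laws are proportional to $e^{\pm\varepsilon_0j}$, so their distance is of order $\min\{1,n\varepsilon_0\}$.

**Remark 5.2.** It matters that the same update is repeated. Time-dependent kernels with $O(\ln T)$ states can evaluate a read-once AND-OR tree on $T$ coin flips, and such a tree amplifies a small bias by $T^{\Omega(1)}$ [8, 20].

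Theorem 5.1 applies directly to the Laplacian noise model of [15], with any architecture.

**Corollary 5.1.** Consider gradient descent with any loss and any fixed attack. Clip the per-example gradients to norm $G$, add noise with density proportional to $e^{-\|\cdot\|/b}$ to their average, and project each iterate onto a ball of radius $D$. The last iterate is $(\varepsilon,\delta)$-differentially private with

$$\varepsilon=C\Big(1+\frac{2(D+\eta G)}{\eta b}\Big)^{22d}\frac{G}{Nb}\ln^5\frac{2T}\delta,$$

provided that $\varepsilon\le1$.

This bound is polynomial in $D/(\eta b)$ for fixed $d$, but exponential in $d$. For convex models, Theorem 4.1 removes that exponential.

### 5.2 What does robustness cost?

**Theorem 5.3 (Privacy-robustness relationship I).** Under Assumption 4.1, let $0<\delta\le\frac12$ and

$$\varepsilon=e^{C(1+K^2)}\,\frac{G\sqrt m}{N\sigma}\,\ln^6\frac{2mdN}\delta.$$

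If $\varepsilon\le1$, then $\theta_T$ is $(\varepsilon,\delta)$-differentially private for every $T$.

**Remark 5.3.** The same proof covers noisy subgradient descent with weight decay on arbitrary convex $G$-Lipschitz losses, with $K=G/\sigma$.

**Theorem 5.4 (Privacy-robustness relationship II).** There are absolute constants $c_1,K_0>0$ with the following property. Suppose that

$$0<\eta\lambda\le\tfrac12,\qquad4\rho<G\le N\sigma,\qquad K=\rho/\sigma\ge K_0,\qquad3\le T\le e^{c_1K^2}.$$

Then there are a loss affine in $\theta$, in dimension $O(\ln T)$, an initialization and two neighboring samples such that Assumption 4.1 holds and the $L_2$ attack of radius $\rho$ has ratio $K$. The two laws of $\theta_T$ satisfy

$$\mathrm{TV}\ge c_1\min\Big\{1,\frac{G\sqrt T}{N\sigma}\Big\},\qquad\mathrm{TV}\ge1-2e^{-c_1TG^2/(N\sigma)^2}-2e^{-c_1K^2}.$$

Standard training on the same instance has $\mathrm{TV}\le G\sqrt m/(N\sigma)$ at all times. The largest adversarial gradient norm is at most $1+2\rho/G$ times the largest clean gradient norm.

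In units of the one-step loss $G/(N\sigma)$, and before saturation, the worst-case leakage thus lies between $e^{\Omega(K^2)}$ and $\widetilde O(e^{O(K^2)}\sqrt m)$. The factor $\sqrt m$ is present even without an attack; see (10).

**Corollary 5.2 (Threshold).** Let $N\to\infty$, with $m$, $d$ and $1/\delta$ polynomially bounded and $G\sqrt m/(N\sigma)\le N^{-a}$ for a fixed $a>0$.

1. If $K\le c_a\sqrt{\ln N}$ for a small enough $c_a>0$, every instance satisfying Assumption 4.1 is $(o(1),\delta)$-differentially private, uniformly in $T$.
2. If $C\sqrt{\ln N}\le K<G/(4\sigma)$, some instance of dimension $O(\ln N)$ has $\mathrm{TV}\to1$ at $T=N^3$.

Both parts follow by substitution in Theorems 5.3 and 5.4.

#### 5.2.1 Proof skeleton

Fix an event for the last state, and let $M_t$ be its conditional probability at time $t$. The privacy loss is controlled by $\sum_t\mathbb E|M_{t+1}-M_t|$. For a general bounded martingale this sum can have order $\sqrt T$.

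Small capacity forces $M_t$ to stay within a few increments of a reference curve drawn from a fixed distribution, with probability $e^{-O(\kappa)}$. A martingale accumulates little movement near a monotone curve. It therefore suffices to split the reference curves into few monotone pieces.

This last step uses time homogeneity. Small capacity makes the laws at different times overlap, and each overlap hides a random delay. Delays at all scales remove the fast oscillations of a curve, apart from a short period.

## 6 Generalization-robustness trade-off

We follow the route from privacy to generalization taken in [15].

**Theorem 6.1 (On-average generalization bound).** Under the conditions of Theorem 5.3, let $z_1,\dots,z_N,Z$ be i.i.d. For every evaluation loss $\phi$ with values in $[0,1]$ and every $T$,

$$\Big|\mathbb E\Big[\phi(\theta_T,Z)-\frac1N\sum_{i=1}^N\phi(\theta_T,z_i)\Big]\Big|\le\varepsilon+\delta.$$

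*Proof.* Replacing $z_i$ by $Z$ in the training sample changes $\mathbb E\phi(\theta_T,z_i)$ by at most $\varepsilon+\delta$. After the replacement, this expectation is the expected risk. Average over $i$. ∎

The evaluation loss may be the robust classification error at any radius. With $\delta=1/N$ and the other parameters fixed, the gap is $\widetilde O(1/N)$ uniformly in time. The explicit dependence on the number of parameters is logarithmic.

## 7 Proofs

### 7.1 Proof of Theorem 5.1

Let $Q$ be a kernel of capacity at most $\kappa$, with reference measure $\pi$. Fix $0<\gamma\le\frac12$ and set

$$s=\lceil4e^{2\kappa}\rceil,\qquad L=8s,\qquad\Lambda=\lceil\ln(8T/\gamma)\rceil,\qquad n=8L^2\Lambda.$$

**Lemma 7.1 (Overlap).** (a) If $\mathrm{KL}(\mu\|\pi)\le\kappa$, then $\mu(A)\ln(1/\pi(A))\le\kappa+\ln2$. In particular, $\mu(A)\ge\frac12$ implies $\pi(A)\ge1/s$.

(b) Among any $L$ such measures, two both dominate $\nu_0/L$ for some probability measure $\nu_0$.

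*Proof.* Part (a) is data processing for the indicator of $A$.

For (b), let $f_i$ be the densities with respect to $\pi$, and put $g_i=f_i\mathbf 1\{f_i\le s\}$. Since $\pi(f_i>s)<1/s$, part (a) gives $\int g_i\,d\pi\ge\frac12$. Also $\int g_i^2\,d\pi\le s$. By Cauchy-Schwarz,

$$\sum_{i\ne j}\int g_ig_j\,d\pi\ge L^2/4-Ls=L^2/8.$$

Some pair therefore satisfies $\int\min(f_i,f_j)\,d\pi\ge s^{-1}\int g_ig_j\,d\pi\ge1/L$. Normalize this minimum to obtain $\nu_0$. ∎

**Lemma 7.2 (Hidden delays).** Let $\mu$ be a probability measure, let $h_1,\dots,h_r$ be positive integers, and put $\tau=L\sum_ih_i$. Let $\omega_1,\dots,\omega_r$ be independent Bernoulli variables with mean $1/L$. There are probability measures $\nu_\omega$ and integers $q_i(\omega)\in[1,L]$ such that

$$\mu Q^\tau=\mathbb E_\omega[\nu_\omega D_\omega(Q)],\qquad D_\omega(z)=\prod_{i:\,\omega_i=1}\frac{1+z^{q_ih_i}}2.$$

*Proof.* For a single $h$, apply Lemma 7.1(b) to $\mu Q^h,\dots,\mu Q^{Lh}$, and let $i<j$ be the resulting indices. Then $\mu Q^{Lh}$ dominates both $\nu_0Q^{(L-i)h}/L$ and $\nu_0Q^{(L-j)h}/L$, and hence their average. With $q=j-i$ and $\nu=\nu_0Q^{(L-j)h}$, there is a probability measure $\nu'$ such that

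$$\mu Q^{Lh}=\frac1L\,\nu\,\frac{I+Q^{qh}}2+\Big(1-\frac1L\Big)\nu'.$$

Apply the same step to $\nu$ and $\nu'$, and continue. Polynomials in $Q$ commute, so induction gives the claim. ∎

We always choose the first admissible pair and the normalized minimum of its densities. The construction is then measurable in $y$ when $\mu$ is the point mass at $y$.

**Lemma 7.3 (Few oscillations).** Let $\mu=\nu((I+Q^q)/2)^n$, where $\nu$ is a probability measure and $1\le q\le L$. Let $0\le\phi\le1$. Then $\{0,\dots,T\}$ can be partitioned into at most $192L^5\Lambda^2$ sets, on each of which $k\mapsto\mu Q^k\phi$ is within $\gamma$ of a monotone $[0,1]$-valued sequence.

*Proof.* Write $\tilde Q=Q^q$, which also has capacity at most $\kappa$. Fix a residue $0\le r<q$, and put $\psi=Q^r\phi$ and $\chi(k)=\mu\tilde Q^k\psi$. We claim that for every integer $1\le H\le T$, the sequence $\chi$ on $[H,2H]$ is within $\gamma$ of a real polynomial of degree at most $96L^4\Lambda$.

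Let $n_1=48L^3\Lambda$. If $H<2Ln_1$, interpolation proves the claim. Otherwise, let $J\ge0$ be the largest integer with $Ln_12^{J+1}\le H$. Apply Lemma 7.2 to $\nu$ and $\tilde Q$, using each of $1,2,4,\dots,2^J$ exactly $n_1$ times. Then $\tau\le H$. Put

$$F_\omega(z)=\Big(\frac{1+z}2\Big)^nD_\omega(z),\qquad\alpha_0=\frac{2^{-J-1}}L.$$

The degree of $F_\omega$ is at most $2H$, and $H\alpha_0\le2n_1$.

We first show that

$$\mathbb E_\omega|F_\omega(e^{\mathrm i\alpha})|\le e^{-\Lambda}\qquad\text{for }\alpha_0\le|\alpha|\le\pi.\tag{2}$$

If $|\alpha|\ge1/L$, this follows from $|\cos(\alpha/2)|^n\le e^{-n\alpha^2/8}$. Otherwise, choose $0\le j\le J$ with $2^j|\alpha|\in[1/(2L),1/L]$. Each index with $h_i=2^j$ and $\omega_i=1$ contributes a cosine whose argument has absolute value in $[1/(4L),1/2]$. That cosine is at most $1-1/(48L^2)$. All other factors have modulus at most one. The expectation is thus at most $(1-1/(48L^3))^{n_1}\le e^{-\Lambda}$.

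Let $b_\omega(k)=\nu_\omega\tilde Q^{k-\tau}\psi$ for $H\le k\le4H$, and zero elsewhere. Its Fourier transform has modulus at most $4H$. For $H\le k\le2H$, Lemma 7.2 and Fourier inversion give

$$\chi(k)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E_\omega\big[F_\omega(e^{\mathrm i\alpha})\,\hat b_\omega(\alpha)\big]e^{\mathrm ik\alpha}\,d\alpha.$$

By (2), discarding $|\alpha|\ge\alpha_0$ costs at most $4He^{-\Lambda}$. On the remaining interval, $|k\alpha|\le4n_1$. Replace $e^{\mathrm ik\alpha}$ by its first $30n_1$ Taylor terms. The remainder is at most $(4e/30)^{30n_1}\le e^{-\Lambda}$. The real part of the result is a polynomial in $k$ of degree less than $30n_1\le2Ln_1$, and the total error is at most $8He^{-\Lambda}\le\gamma$. This proves the claim.

There are at most $L$ residues and at most $2\Lambda$ dyadic ranges, counting $\{0\}$. Each polynomial has at most $96L^4\Lambda$ monotone pieces. Clipping to $[0,1]$ preserves monotonicity and does not increase the error. ∎

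**Lemma 7.4 (Movement near a monotone curve).** Let $(M_t)$ be a $[0,1]$-valued martingale with mean $p$. Fix times $t_1<t_1'\le t_2<t_2'\le\cdots$, and put $a_j=\mathbb E[\,|M_{t_j'}-M_{t_j}|\mid\mathcal F_{t_j}]$. For every deterministic monotone sequence $\chi_j\in[0,1]$ and every $w\ge1$,

$$\sum_j\mathbb E\big[a_j\mathbf 1\{a_j\ge\gamma,\ |M_{t_j}-\chi_j|\le wa_j\}\big]\le72w\,(p+\gamma)\ln^2(8/\gamma).$$

*Proof.* It suffices to consider finitely many $j$. For $l\ge0$, define

$$H_j(l)=\mathbb E[(M_{t_j'}-l)_+\mid\mathcal F_{t_j}]-(M_{t_j}-l)_+\ge0,\qquad U_t(l)=\mathbb E(M_t-l)_+.$$

The function $U_t(l)$ is at most $p$ and is nondecreasing in $t$. For monotone levels $l_j\ge0$, telescoping gives

$$\sum_j\mathbb EH_j(l_j)\le p+\sum_j\big[U_{t_{j+1}}(l_j)-U_{t_{j+1}}(l_{j+1})\big].$$

For decreasing levels, the last sum is nonpositive. For increasing levels, its terms are $\int_{l_j}^{l_{j+1}}\mathbb P(M_{t_{j+1}}>l)\,dl$. By Markov's inequality, their sum is at most $\int_0^1\min(1,p/l)\,dl$. In both cases,

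$$\sum_j\mathbb EH_j(l_j)\le p\,(2+\ln(1/p))\le(p+\gamma)\ln(8/\gamma).\tag{3}$$

Take $l_j=(\chi_j+v)_+$, and integrate (3) over $v\in[-2,2]$ against $dv/(|v|+\gamma)$. This measure has mass at most $2\ln(8/\gamma)$.

On the event in the statement, consider the levels $l\in[M_{t_j},M_{t_j}+a_j/4]$. The positive part of the increment has conditional mean $a_j/2$, so $H_j(l)\ge a_j/4$. The corresponding values of $v$ form an interval of length $a_j/4$ inside $[-2,2]$, on which $|v|+\gamma\le9wa_j/4$. The integral of $H_j$ is therefore at least $a_j/(36w)$. ∎

**Lemma 7.5 (Total movement).** Let $(X_t)$ have kernel $Q$, let $0\le\phi\le1$, and put $M_t=Q^{T-t}\phi(X_t)$ and $p=\mathbb EM_0$. Then

$$\sum_{t<T}\mathbb E|M_{t+1}-M_t|\le CL^{11}\Lambda^5(p+\gamma)+T\gamma.$$

*Proof.* Apply Lemma 7.2 to the point mass at $y$, with $4L^2n$ copies of $h=1$. With $b=1+4L^3n$ and $\mu_{y,\omega}=\nu_\omega D_\omega(Q)$, we obtain

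$$Q^{b-1}(y,\cdot)=\mathbb E_\omega\,\mu_{y,\omega}.$$

Call $\omega$ *good* if it has at least $Ln$ ones. By Chebyshev's inequality, this has probability at least $3/4$. For good $\omega$, some value $q$ occurs at least $n$ times, so $\mu_{y,\omega}$ has the form required by Lemma 7.3.

For $t\le T-b$, define

$$\chi_{y,\omega}(t)=\mu_{y,\omega}Q^{T-t-b}\phi,\qquad a_t=\mathbb E[\,|M_{t+b}-M_t|\mid\mathcal F_t].$$

Given $X_t$, draw $y\sim Q(X_t,\cdot)$ and an independent $\omega$. Jensen's inequality gives $\mathbb E_{y,\omega}|\chi_{y,\omega}(t)-M_t|\le a_t$. Hence the event

$$\omega\text{ is good and }|\chi_{y,\omega}(t)-M_t|\le4a_t$$

has probability at least $1/2$. Apply Lemma 7.1(a) on the product space. The same event has probability at least $1/s$ when $y\sim\pi$. This law no longer depends on $t$ or $X_t$, so

$$\sum_{t\le T-b}\mathbb Ea_t\le T\gamma+s\,\mathbb E_{y\sim\pi,\,\omega}\Big[\mathbf 1_{\rm good}\sum_{t\le T-b}\mathbb E\big[a_t\mathbf 1\{a_t\ge\gamma,\ |\chi_{y,\omega}(t)-M_t|\le4a_t\}\big]\Big].$$

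Fix $y$ and a good $\omega$. Partition the times by Lemma 7.3, and then by their residue modulo $b$. On each part the intervals $[t,t+b]$ have disjoint interiors, and the curve is within $\gamma$ of a monotone one. Lemma 7.4 applies with $w=5$. The last display is therefore at most

$$T\gamma+s\cdot b\cdot192L^5\Lambda^2\cdot360\Lambda^2(p+\gamma).$$

Finally, $\mathbb E|M_{t+1}-M_t|\le\mathbb Ea_t$ for $t\le T-b$. Each of the at most $b$ remaining increments has expected absolute value at most $2p$. Since $b=1+32L^5\Lambda$, the lemma follows. ∎

*Proof of Theorem 5.1.* Let $P_u=(1-u)P+uP'$ for $u\in[0,1]$. By joint convexity of relative entropy, $P_u$ has capacity at most $\kappa$.

For densities $f,f'$ of corresponding rows of $P,P'$,

$$|f-f'|\le(e^{\varepsilon_0}-1)\min(f,f')+(f-e^{\varepsilon_0}f')_++(f'-e^{\varepsilon_0}f)_+.$$

Each of the last two terms integrates to at most $\delta_0$. Thus, for $0\le\psi\le1$,

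$$|(P'-P)\psi(x)|\le2\varepsilon_0\int|\psi(y)-P_u\psi(x)|\,P_u(x,dy)+2\delta_0.\tag{4}$$

Fix an event $E$, and put $p(u)=P_u^T\mathbf 1_E(x_0)$. Then

$$p'(u)=\sum_{t<T}P_u^t(P'-P)P_u^{T-t-1}\mathbf 1_E(x_0).$$

Apply (4), and then Lemma 7.5 with $Q=P_u$ and $\gamma=\delta/(2T)$. We obtain

$$|p'(u)|\le\varepsilon\,(p(u)+\delta/2)+2T\delta_0.\tag{5}$$

Grönwall's inequality gives $p(1)+\delta/2\le e^\varepsilon(p(0)+\delta/2+2T\delta_0)$. For $\varepsilon\le1$, it follows that $p(1)\le e^\varepsilon p(0)+\delta+6T\delta_0$. The reverse inequality is symmetric. ∎

### 7.2 Proofs of Theorem 5.2 and Corollary 5.1

*Proof of Theorem 5.2.* Let $\phi(x)$ be the probability that the stopped $P_u$-chain from $x$ ends in $E$. Put $p(u)=\phi(x_0)$ and $\psi=T^{-1}\mathbf 1_E+(1-T^{-1})\phi$. Differentiating $\phi=P_u\psi$ gives

$$p'(u)=\sum_{t\ge0}(1-T^{-1})^tP_u^t(P'-P)\psi(x_0).$$

Reveal transitions and stopping coins alternately. The conditional probability of $E$ is a martingale. On each transition of a running chain, it moves from $\phi(X_t)$ to $\psi(X_{t+1})$. Let $a_t$ be the conditional mean size of this move, with $a_t=0$ after stopping. By (4), $|p'(u)|\le2\varepsilon_0\sum_t\mathbb Ea_t+2T\delta_0$.

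While the chain runs, the set $\{y:|\psi(y)-\phi(X_t)|\le(2+\kappa)a_t\}$ has $P_u(X_t,\cdot)$-measure at least $(1+\kappa)/(2+\kappa)$. By Lemma 7.1(a), its reference measure is at least $e^{-\kappa-2}$. Apply Lemma 7.4 to the constant curve $\psi(y)$, and average over $y$. The expected number of transitions is $T$, so

$$\sum_t\mathbb Ea_t\le T\gamma+72(2+\kappa)e^{\kappa+2}(p(u)+\gamma)\ln^2(8/\gamma).$$

Taking $\gamma=\delta/(2T)$ gives (5) with the new $\varepsilon$. We conclude as before. ∎

*Proof of Corollary 5.1.* One step is $(2G/(Nb),0)$-private. Before noise is added, the state lies in a ball of radius $D+\eta G$. This ball has an $\eta b$-net of size $n\le(1+2(D+\eta G)/(\eta b))^d$. Let $\pi$ be the law of a uniform net point after noise and projection. Every row of the kernel is dominated by $en\,\pi$, so $\kappa\le1+\ln n$. Apply Theorem 5.1. ∎

### 7.3 Proof of Theorem 4.1

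Put $u=\theta/(\eta\sigma)$ and $c=1-\eta\lambda\in[\frac12,1)$. Let $f$ and $f_0$ be the adversarial and clean empirical risks, divided by $\eta\sigma^2$ and written as functions of $u$. After a change of sign of the noise, (1) becomes

$$u_{t+1}=cu_t-g(u_t)+\xi_{t+1}.$$

Both $f$ and $f_0$ are convex and $G/\sigma$-Lipschitz, and

$$g\in\partial f,\qquad\|g-\nabla f_0\|\le K,\qquad\operatorname{tr}\nabla^2f_0\le\tfrac14.\tag{6}$$

Remark 5.3 is the case $f_0=0$.

**Centering.** Let $u^*$ minimize $f_0+(1-c)\|\cdot\|^2/2$, so that $\|u^*\|\le mG/\sigma\le R$. Move the origin to $u^*$, add $(1-c)\langle u^*,\cdot\rangle$ to both functions, and subtract a constant. The recursion and (6) are preserved. Now $f_0\ge f_0(0)=0$, the Lipschitz constants are at most $2G/\sigma$, and $\|u_0\|\le2R$.

Let $v=1/(1-c^2)\le m$ and $\Gamma=\mathcal N(0,vI)$. Define

$$d\pi\propto e^{-(1+c)f/c}\,d\Gamma.$$

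Integration by parts gives $\mathbb E_\pi\|u\|^2\le vd+6v(G/\sigma)\mathbb E_\pi\|u\|$. Hence $\mathbb E_\pi\|u\|^2=O(R^2)$.

Write $\mu_t$ for the law of $u_t$. Put $y_t=u_t-g(u_t)/c$ and $D_t=W_2^2(\operatorname{law}(y_t),\pi)$, where $W_2$ is the quadratic Wasserstein distance.

**The noise step.** We use the evolution variational inequality for the Ornstein-Uhlenbeck flow [2, Theorems 11.2.1 and 11.2.8]. If $\nu_r$ is the law of the solution of $dY=-Y\,dr+\sqrt{2v}\,dW$, started with finite second moment, then for almost every $r>0$,

$$\frac{d}{dr}W_2^2(\nu_r,\pi)+W_2^2(\nu_r,\pi)\le2v\,[\mathrm{KL}(\pi\|\Gamma)-\mathrm{KL}(\nu_r\|\Gamma)].$$

At time $\ln(1/c)$, this flow sends the law of $y_{t-1}$ to $\mu_t$. Multiply by $e^r$ and integrate, using that $\mathrm{KL}(\nu_r\|\Gamma)$ is nonincreasing. This gives

$$W_2^2(\mu_t,\pi)\le cD_{t-1}+\frac2{1+c}\,[\mathrm{KL}(\pi\|\Gamma)-\mathrm{KL}(\mu_t\|\Gamma)].$$

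**The gradient step.** By convexity, for every $z$,

$$\|y_t-z\|^2\le\|u_t-z\|^2-\tfrac2c\,(f(u_t)-f(z))+4\|g(u_t)\|^2.$$

Integrate under an optimal coupling of $\mu_t$ and $\pi$, and add the preceding inequality. By the choice of $\pi$, the entropy terms and the terms in $f$ sum to $-\frac2{1+c}\mathrm{KL}(\mu_t\|\pi)$. Therefore

$$D_t+\mathrm{KL}(\mu_t\|\pi)\le cD_{t-1}+4\,\mathbb E\|g(u_t)\|^2.\tag{7}$$

**The gradient energy.** Let $U_t=\mathbb Ef_0(u_{t+1})\ge0$. By the heat equation and the trace bound, adding standard Gaussian noise raises the mean of $f_0$ by at most $1/8$. Convexity and $\frac14$-smoothness give

$$f_0(cy_t)\le cf_0(y_t)\le cf_0(u_t)-\langle\nabla f_0(u_t),g(u_t)\rangle+\tfrac14\|g(u_t)\|^2.$$

By (6), $2\langle\nabla f_0,g\rangle\ge\|g\|^2-K^2$. Thus

$$U_t\le cU_{t-1}-\tfrac14\mathbb E\|g(u_t)\|^2+\tfrac12K^2+\tfrac18.$$

Set $V_t=D_t+16U_t$ and $A=8K^2+2$. Combining the last inequality with (7) yields

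$$V_t+\mathrm{KL}(\mu_t\|\pi)\le cV_{t-1}+A.\tag{8}$$

**The capacity.** We have $V_0=O(R^2)$ and $c^t\le e^{-t/m}$. For large $C_0$, (8) gives $V_{B-m}\le1+mA$. Summing (8) over the next $m$ steps gives

$$\frac1m\sum_{t=B-m+1}^B\mathrm{KL}(\mu_t\|\pi)\le3A.$$

Let $P$ be the one-step kernel, and put $\hat\pi=m^{-1}\sum_{j=0}^{m-1}\pi P^j$. This measure does not depend on the starting point. By convexity and data processing,

$$\mathrm{KL}(\mu_B\|\hat\pi)\le\frac1m\sum_{j=0}^{m-1}\mathrm{KL}(\mu_{B-j}P^j\|\pi P^j)\le3A=24K^2+6.\qquad∎$$

### 7.4 Proof of Theorem 5.3

We use the normalized coordinates of Section 7.3, without centering. Theorem 5.1 depends on time only through logarithms, so a very weak forgetting estimate removes $T$ altogether. The following is a version of the shifted-coupling bound in [7].

**Lemma 7.6.** With $R,B$ as in Theorem 4.1 and $\|u\|,\|u'\|\le R$,

$$\mathrm{TV}(P^B(u,\cdot),P^B(u',\cdot))\le1-\tfrac12e^{-k_*},\qquad k_*=\tfrac12+24K^2+16K^2\ln m.$$

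*Proof.* Let $\Phi(u)=cu-g(u)$. For any two points, put $\Delta=g(u)-g(u')$. By (6), $f-f_0$ is $K$-Lipschitz. Hence, for every $z$,

$$f(u')+\langle g(u'),z-u'\rangle\le f(z)\le f(u)+\langle g(u),z-u\rangle+\tfrac18\|z-u\|^2+2K\|z-u\|.$$

Take $z=u-4\Delta$, and use $f(u)-f(u')\le\langle g(u),u-u'\rangle$. This gives $2\|\Delta\|^2-8K\|\Delta\|\le\langle\Delta,u-u'\rangle$. The last inner product is nonnegative and $2c\ge1$, so

$$\|\Phi(u)-\Phi(u')\|^2\le c^2\|u-u'\|^2+H,\qquad H=16K^2.\tag{9}$$

Run two chains with the same noise for $B-m$ steps. Afterwards, when $k$ steps remain, add $(\Phi(u_t)-\Phi(u_t'))/k$ to the noise of the second chain. The chains meet at time $B$.

Let $s_k$ be the squared norm of this shift. By (9) and the choice of $B$, we have $s_m\le(1+mH)/m^2$ and $s_{k-1}\le s_k+H/(k-1)^2$. Thus $s_k\le(1+H)/m+2H/k$. By the chain rule, the relative entropy between the two $B$-step laws is at most $\frac12\mathbb E\sum_ks_k\le k_*$. The Bretagnolle-Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ finishes the proof. ∎

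*Proof of Theorem 5.3.* Put $\mathcal L=\ln(2mdN/\delta)$ and

$$\delta'=\frac\delta{20},\quad n_*=\lceil2e^{k_*}\ln(1/\delta')\rceil,\quad\delta_0=\frac{\delta'}{n_*},\quad R=2+\frac{2mG}\sigma+\sqrt{md/\delta_0}.$$

The hypothesis $\varepsilon\le1$ implies $G/\sigma\le N$. Hence $\ln n_*$, $\ln(1/\delta_0)$ and $\ln R$ are all $O((1+K^2)\mathcal L)$.

**Truncation.** The iterate $u_t$ is the sum of $c^tu_0$, a vector of norm at most $mG/\sigma$, and a centered Gaussian vector with second moment at most $md$. By Markov's inequality, it lies outside the ball of radius $R$ with probability at most $\delta_0$. This holds at every time from the prescribed initialization. It also holds at time $B$ from any point of the ball.

Define a kernel $Q_S$ on the ball by running $B$ steps on the sample $S$ and resetting to $u_0$ if the result lies outside. By Theorem 4.1 and data processing, its capacity is at most $24K^2+6$. The bound of Lemma 7.6 also holds for its rows.

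Write $T=jB+r$ with $0\le r<B$. We claim that the law of $u_{jB}$ is within $3\delta'$ in total variation of $Q_S^{\min(j,n_*)}(u_0,\cdot)$.

For $j\le n_*$, a reset has probability at most $\delta'$. For $j>n_*$, consider only the last $n_*$ blocks. Their starting point is in the ball except with probability $\delta_0$. Resets cost $\delta'$, and replacing their starting point by $u_0$ costs $(1-e^{-k_*}/2)^{n_*}\le\delta'$. This proves the claim.

**Privacy of a block.** On neighbors, the drifts differ by at most $2G/(N\sigma)$. By Gaussian composition [9], $B$ steps are $(\varepsilon_0,\delta_0)$-private with

$$\varepsilon_0=\varrho+2\sqrt{\varrho\ln(1/\delta_0)},\qquad\varrho=\frac{2BG^2}{(N\sigma)^2}.$$

For large $C$, the hypothesis $\varepsilon\le1$ gives $\varrho\le1$. It follows that

$$\varepsilon_0=O\Big((1+K^2)\,\mathcal L\,\frac{G\sqrt m}{N\sigma}\Big)\le\varepsilon/2.$$

**Amplification.** Apply Theorem 5.1 to $Q_S$ and $Q_{S'}$, for at most $n_*$ steps and with slack $\delta'$. For large $C$, the resulting laws are $(\varepsilon/2,7\delta')$-indistinguishable. Returning to the laws of $u_{jB}$ adds at most $3(1+e)\delta'\le12\delta'$. Composition with the last $r$ steps adds $(\varepsilon_0,\delta_0)$. The total is at most $(\varepsilon,\delta)$. ∎

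### 7.5 Proof of Theorem 5.4

We build a convex function whose noisy gradient steps operate a counter, and then realize it as an adversarial loss. In this subsection, $R=K/4$ and $r=R/5$.

**The counter.** Let $n$ be the largest odd integer with $3n\le T$, so that $n\ge T/9$. A time $t<3n$ is a *read* if $t\equiv1\pmod3$ and a *write* if $t\equiv2\pmod3$. All other times are *idle*. Put $s_t=0$ at idle times and $s_t=1$ otherwise.

The states are the pairs $a=(t,j)$ with $0\le j\le t\le T$. For $t<T$ and $b=\pm1$, the successor $a_b$ is $(t+1,j+1)$ if $t$ is a write and $b=-1$. Otherwise it is $(t+1,j)$.

Choose unit vectors $p_a\in\mathbb R^k$ with $k=O(\ln T)$ and $|\langle p_a,p_{a'}\rangle|\le\frac1{10}$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability. For $u=(w,z)\in\mathbb R\times\mathbb R^k$ and states with $t<T$, define

$$A_{a,b}(u)=s_tbrw+R\,\langle z-Rp_a,\ \tfrac12p_a-p_{a_b}\rangle,\qquad\Psi(u)=\frac{w^2}2+\frac{\|z\|^2}4+\max_{a,b}A_{a,b}(u).$$

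Consider $u_{t+1}=u_t-\nabla\Psi(u_t)+\zeta_{t+1}$, started at $u_0=(0,Rp_{(0,0)})$. Let $\mathcal G$ be the event that, for all $t\le T$, we have $\|\zeta_t\|\le R/200$ and the first coordinate $\zeta_t^w$ is nonzero.

We show by induction that on $\mathcal G$, we have $|w_t|\le r+R/200$ and $z_t=Rp_a+e_t$, where $a$ is a state at time $t$ and $\|e_t\|\le R/100$. For $a'\ne a$,

$$\langle p_a-p_{a'},\ \tfrac12p_{a'}-p_{a'_b}\rangle\le\tfrac1{20}+\tfrac1{10}-\tfrac12+\tfrac1{10}=-\tfrac14.$$

The terms involving $w_t$ and $e_t$ change each affine piece by at most $2r^2+0.015R^2<R^2/8$. The maximum is therefore attained by a piece $(a,b)$. The sign $b$ is determined as follows.

- At an idle time, the two pieces coincide.
- At a read, they differ only by $2rw_t$, so $b=\operatorname{sign}w_t$.
- At a write, the preceding read leaves $|w_t|\ge r/2$. The difference $2r|w_t|\ge0.04R^2$ exceeds the contribution $2R\|e_t\|\le0.02R^2$. Again $b=\operatorname{sign}w_t$.

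The update is

$$w_{t+1}=-s_tbr+\zeta_{t+1}^w,\qquad z_{t+1}=Rp_{a_b}+e_t/2+\zeta_{t+1}^z,$$

which closes the induction. In particular, $\|u_t\|<2R$.

Every read follows an idle step and so sees $w_t=\zeta_t^w$. The next write sees the opposite sign, and increments $j$ exactly when the read was positive. On $\mathcal G$, the vector $Rp_a$ nearest to $z_T$ thus reveals the number of positive reads.

**The adversarial loss.** The function $h(u)=\Psi(u)-\eta\lambda\|u\|^2/2$ is convex. On $\|u\|\le2R$, its subgradients have norm at most $2R+r+1.5R<K$. Put

$$H(\theta)=\eta\sigma^2h\Big(\frac\theta{\eta\sigma}\Big),\qquad H^*(p)=\max_{\|\theta\|\le2R\eta\sigma}\{\langle\theta,p\rangle-H(\theta)\}.$$

For $\|\theta\|<2R\eta\sigma$, we have $\langle\theta,p\rangle-H^*(p)\le H(\theta)$, with equality exactly when $p\in\partial H(\theta)$. Every such $p$ has norm at most $\rho$.

Let the possible inputs be $0$ and $\pm\frac G2\mathbf e_1$, all with the same label. Their attack balls are disjoint. On each ball, set $\psi(x+p)=H^*(p)$ for $\|p\|\le\rho$, and extend $\psi$ to a Lipschitz function on the whole space. Take

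$$\ell(\theta;x)=\langle\theta,x\rangle-\psi(x).$$

This loss is affine in $\theta$, with gradient $x$. Its perturbation-to-noise ratio is $\rho/\sigma$. Its adversarial gradients have norm at most $G/2+\rho$, while the largest clean gradient has norm $G/2$. Also $\|\theta_0\|=\eta\rho/4\le G/\lambda$. Assumption 4.1 and the claim about gradient norms follow.

The maximizing perturbations are the same for all three inputs, and we fix one measurable choice. For $\|\theta\|<2R\eta\sigma$, that choice is a subgradient of $H$.

**The two samples.** Each sample has $N-1$ zeros and one of the inputs $\pm\frac G2\mathbf e_1$. In normalized coordinates, (1) agrees with the counter recursion while $\|u_t\|<2R$, with independent

$$\zeta_t\sim\mathcal N(\mp v\mathbf e_1,I),\qquad v=\frac G{2N\sigma}\le\tfrac12.$$

Denote the two laws of $(\zeta_t)$ by $\mathbb P_\pm$. The output is the same function of $(\zeta_t)$ under both.

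Choose $c_1$ small and then $K_0$ large. Then $\sqrt{k+1}+v\le R/400$, and Gaussian concentration gives

$$\mathbb P_\pm(\mathcal G^c)\le Te^{-(R/400)^2/2}\le e^{-c_1K^2}.$$

The $n$ reads are independent coins with opposite biases of size at least $v/4$ under the two laws. By Hoeffding's inequality, their majority has advantage at least $1-2e^{-nv^2/8}$. It also has advantage $\Omega(\min\{1,v\sqrt T\})$, because the majority probability has derivative $\Omega(\sqrt n)$ within $1/(4\sqrt n)$ of the fair coin.

Reading this majority from $\theta_T$ reduces the advantage by at most

$$\int_{\mathcal G^c}|d\mathbb P_+-d\mathbb P_-|\le2e^{-c_1K^2}.$$

This proves the second lower bound, and the first when $v\sqrt T\ge1$. When $v\sqrt T\le1$, we have $\chi^2(\mathbb P_-\|\mathbb P_+)=e^{4Tv^2}-1\le64Tv^2$. Cauchy-Schwarz then bounds the same integral by $8v\sqrt T\,e^{-c_1K^2/2}$. For large $K_0$, this proves the first bound in the remaining case.

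**Standard training.** Without the attack, the recursion is linear. The two laws of $u_T$ are Gaussians with equal covariance. With $c=1-\eta\lambda$, their means are separated by

$$2v\sqrt{\frac{(1+c)(1-c^T)}{(1-c)(1+c^T)}}\le2v\sqrt{2m}\tag{10}$$

standard deviations. Their total variation distance is therefore at most $2v\sqrt m=G\sqrt m/(N\sigma)$. ∎

## 8 Conclusion

The privacy loss of a repeated update is controlled by its capacity, even when the process never mixes. For convex adversarial training with weight decay, the capacity is at most quadratic in the perturbation-to-noise ratio, and the worst-case privacy cost is exponential in the square of that ratio. A ratio of gradient norms does not capture this cost.

We have not optimized the constants, and those in the exponents of Theorems 5.3 and 5.4 do not match. The lower bound is a worst-case construction. Theorem 5.1 makes no convexity assumption, but our dimension-free capacity estimate needs both convexity and exact inner maximization. A useful capacity estimate for deep networks would extend the privacy and generalization bounds to them.
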